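\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
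\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries The Minimax Copy Cost of Local Symmetry Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric quantum model gains from relaxing its symmetry when the double-commutator curvature of its loss is positive along a breaking direction. We determine how many copies of an unknown state are needed to find the best such direction to accuracy $\eps$. The cost is taken in the worst case over states, unit-norm loss observables, and dictionaries of $p$ generators whose unit combinations have operator norm at most one. Suppose that at most $t\le p$ copies are measured jointly and only classical data pass between measurements. The cost is then $\Theta(p^2\log p/(t\eps^2))$ for adaptive measurements and $\Theta(p^3/(t\eps^2))$ for nonadaptive ones. Both rates hold at constant confidence, for all $p$ above and all $\eps$ below absolute constants, so no high-precision assumption is needed. Merely deciding whether a useful direction exists takes $\Omega(p^2/(t\eps^2))$ copies, and takes $\Omega(p/\eps^2)$ with unrestricted measurements. For $t=1$, adaptively steered loss evaluations are minimax optimal. In the worst case they save a factor of order $p/\log p$ over every nonadaptive single-copy scheme, including classical shadows. The lower bounds use a $\mathbb Z_2$ symmetry and a nonlocal dictionary on $O(t\log p+\log(1/\eps))$ qubits. Their proof converts an arbitrary entangled measurement into a reweighted classical Gaussian experiment.
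\end{abstract}

\section{Introduction}

An invariant loss, evaluated on an invariant state, has no gradient along purely symmetry-breaking generators. A symmetric quantum model can therefore rest at a saddle that first-order measurements do not reveal. The symmetry-release framework of Z.~Chen \cite{Source} treats the exit from such a point as a statistical decision. One estimates the double-commutator curvature matrix $K$ of the loss on a dictionary of $p$ breaking generators, and opens its leading eigendirection if the eigenvalue clears a confidence radius.

How many copies of the state must this decision consume? Two estimators are analyzed in \cite{Source}, but the lower bounds for direction search given there concern a Gaussian sequence model whose noise level is an input. In the quantum problem the entries of $K$ are expectations of noncommuting observables. The noise depends on which of them are measured, on how many copies are measured together, and on whether later measurements use earlier outcomes.

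We determine the worst-case cost up to absolute constants. Normalize the loss observable and the dictionary in operator norm, and allow joint measurements on $t\le p$ copies. For $p$ above and $\eps$ below absolute constants, finding a direction whose curvature is within $\eps$ of the largest takes
\[
\Theta\!\left(\frac{p^2\log p}{t\,\eps^2}\right)\ \text{copies adaptively},
\qquad
\Theta\!\left(\frac{p^3}{t\,\eps^2}\right)\ \text{copies nonadaptively}.
\]
Entanglement across copies is thus worth a factor $t$, adaptivity is worth a factor $p/\log p$, and the two gains multiply. Asking only whether a useful direction exists saves at most the logarithm in the adaptive rate. The same is true of widening the measurement beyond $p$ copies. The lower bounds also apply to any procedure that returns a circuit lowering the loss by a fixed multiple of $\eps$, whether or not it estimates a Hessian.

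These rates bear on the choice between measurement modes. On an Ising instance with low-weight commutators, \cite{Source} found shared Pauli records to be $6300$ times cheaper than a particular scalar-probe estimator, and observed that nonlocal dictionaries might behave differently. We show that scalar probes can be made exactly unbiased, and that with adaptive steering they are minimax optimal among all single-copy protocols. No nonadaptive collection of single-copy records has this property.

The main difficulty is the lower bound. The likelihood of a $t$-copy outcome is a polynomial of degree $t$ in the signal, and when $t\eps$ is large its linear term no longer gives a uniform approximation. We avoid expanding it. We build a random dictionary for which every $t$-copy effect has a positive surrogate on a small explicit space. The surrogate turns the measurement into a reweighting of classical Gaussian data. The posterior given those data satisfies a logarithmic Sobolev inequality, and the reweighting is too weak to spoil this. As a result, the rate at which a protocol learns about the direction is at most proportional to one plus what it already knows.

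\subsection{Relation to existing measurement and eigenvector bounds}

Separations between single-copy and collective measurements are established in \cite{CCHL,CGY}, and their consequences for gradient estimation in \cite{Abbas}. Tradeoffs in the number of jointly measured copies are known for tomography \cite{CLL}, state certification \cite{WadhwaChen}, and shadow tomography \cite{CGZ}. The matching lower bounds in these three works require an accuracy that shrinks with the block size or the dimension. Ours allow constant accuracy, every block size up to $p$, and full adaptivity. For unrestricted measurements, the observable-selection theorem of \cite{COPW} gives an upper bound that we recall in Remark~\ref{rem:wide}. We know of no earlier matching bounds on the copy cost of curvature search.

Classically, quadratic dependence on dimension is known up to logarithms for low-rank quadratic bandits \cite{LattimoreHao,HuangBandit}. Geometric growth of information underlies the query lower bounds for principal components in \cite{SAR}. Those works fix the observation oracle, whereas here it ranges over entangled measurements. Bounding mutual information by Fisher information through a logarithmic Sobolev inequality follows \cite{Aras}. The random-matrix moment comparison we use goes back to \cite{HT,Buchholz}.

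Our adaptive algorithm is a noisy power method \cite{HardtPrice,AllenZhuLi}, analyzed so that it needs no spectral gap and pays only one logarithm. Its measurement is a weak pointer coupling, as in \cite{ArthursKelly} and the shadow-tomography protocols of \cite{Sinha,COPW}. We add a fixed-point correction that removes the bias exactly.

\section{Problem Setting: Copies as the Cost of a Release Decision}
\label{sec:setup}

A minimax statement needs a class of instances, a task, and a class of protocols. We fix these in turn.

\subsection{Instances and release tasks}

Hilbert spaces are finite-dimensional. We write $\|\cdot\|$ for the Euclidean and operator norms and $\tau$ for the normalized trace. Logarithms are natural, and implied constants are absolute unless stated otherwise.

An instance consists of known Hermitian generators $B_1,\dots,B_p$, a known Hermitian loss observable $C$, and an unknown state $\rho$. With $B(v)=\sum_av_aB_a$, we assume
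\begin{equation}
\|C\|\le1,\qquad \|B(v)\|\le\|v\|\quad\text{for all }v\in\R^p.
\label{eq:norm}
\end{equation}
Any instance takes this form after rescaling. The released loss is
\[
\cL(\beta)=\Tr\bigl(Ce^{-iB(\beta)}\rho\, e^{iB(\beta)}\bigr)
=\cL(0)-\ell^\top\beta-\tfrac12\beta^\top K\beta+O(\|\beta\|^3).
\]
Here $\ell^\top z=-\Tr(\rho\, i[B(z),C])$ and $z^\top Kv=\Tr(\rho\,O(z,v))$, where
\[
O(z,v)=\tfrac12\bigl([B(z),[B(v),C]]+[B(v),[B(z),C]]\bigr),
\qquad \|O(z,v)\|\le4\|z\|\|v\|.
\]
As in \cite{Source}, positive curvature means that the loss decreases.

\begin{definition}[Selection and detection]
\emph{Selection} asks for a unit vector $v$ with $v^\top Kv\ge\lambda_{\max}(K)-\eps$. \emph{Detection} asks to distinguish $\lambda_{\max}(K)\le0$ from $\lambda_{\max}(K)\ge\eps$. In both tasks the success probability must be at least $2/3$ on every instance.
\end{definition}

The upper bounds use only \eqref{eq:norm}. The lower bounds hold even when $\rho$ and $C$ are invariant under a $\mathbb Z_2$ symmetry and every generator is odd, so that $\ell=0$.

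\subsection{Measurement access and adaptivity}

A protocol of \emph{width} $t$ receives copies of $\rho$ in blocks of at most $t$. It applies an arbitrary positive operator-valued measure (POVM) to each block and keeps only the outcome. It has no access to a circuit preparing $\rho$. Its cost is the largest total number of copies used on any run.

An \emph{adaptive} protocol chooses each block size and POVM from earlier outcomes and a random seed. An \emph{$r$-round} protocol fixes copy budgets $N_1,\dots,N_r$ in advance, and chooses all measurements of a round from the seed and the earlier rounds. \emph{Nonadaptive} means $r=1$. Among the access modes of \cite{Source}, shared Pauli records are nonadaptive of width one, scalar probes have width one, and paired-copy measurements have width two.

Let $N_{\rm ad}(p,t,\eps)$ and $N_{\rm na}(p,t,\eps)$ be the least costs of adaptive and nonadaptive selection, in the worst case over \eqref{eq:norm} and over the Hilbert dimension. Let $N_{\rm det}(p,t,\eps)$ be the corresponding cost of adaptive detection.

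\subsection{Concentration inputs}

We use four standard facts. Write $\Ent_\mu f=\bbE_\mu f\log f-\bbE_\mu f\log\bbE_\mu f$.

\begin{enumerate}
\item[(F1)] For $u$ uniform on the unit sphere of $\R^q$, $\bbE e^{\ip au}\le e^{\|a\|^2/(2q)}$. If $\bbE e^{\lambda Y}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, then $\bbE e^{\theta Y^2}\le(1-2\theta\sigma^2)^{-1/2}$ for $0\le2\theta\sigma^2<1$.
\item[(F2)] Let $\mu\propto e^{-V}$ on a compact connected Riemannian manifold or on Euclidean space, with $\mathrm{Ric}+\nabla^2V\succeq\varrho>0$. Then $\Ent_\mu f\le(2\varrho)^{-1}\bbE_\mu(\|\nabla f\|^2/f)$ for smooth positive $f$, and $\bbE_\mu e^{\lambda(g-\bbE_\mu g)}\le e^{\lambda^2/(2\varrho)}$ for $1$-Lipschitz $g$ \cite[Ch.~5]{BGL}.
\item[(F3)] A real polynomial $g$ of degree at most $k$ in Gaussian variables satisfies $\|g\|_{L^4}\le3^{k/2}\|g\|_{L^2}$ \cite[Ch.~5]{Janson}.
\item[(F4)] A subset of a ball of radius $b$ in an $n$-dimensional real normed space contains a $\gamma$-net of size at most $(1+2b/\gamma)^n$.
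\end{enumerate}

\section{Finite-Copy Release from Curvature--Vector Products}
\label{sec:upper}

The algorithms need one quantum primitive, an estimate of $Kv$ for a chosen vector $v$. The estimate must be exactly unbiased, since any bias would survive averaging as $\eps\to0$.

\subsection{Unbiased joint measurement}

\begin{lemma}[Measuring $t$ observables on $t$ copies]
\label{lem:joint}
Let $m\le t$, and let $O$ be a real-linear map from $\R^m$ to Hermitian operators with $\|O(z)\|\le\|z\|$. There is a POVM on $t$ copies, with outcome $\widehat\mu\in\R^m$, such that for all $\rho$ and $z$,
\[
\bbE\exp\bigl(\ip z{\widehat\mu}-\Tr\rho\,O(z)\bigr)\le\exp(11\|z\|^2/t).
\]
In particular, $\widehat\mu$ is unbiased.
\end{lemma}

\begin{proof}
Let $g\sim\mathcal N(0,I_m/(16t))$, and let $\psi$ be the square root of its density. For a Hermitian-valued linear map $T$ of norm at most $2$, put
\[
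D_T(g,z)=\int_0^1e^{isT(g)}\,T(z)\,e^{-isT(g)}\,ds.
\]
Duhamel's formula gives
\begin{equation}
\|D_T(g,z)-D_T(g',z)\|\le4\|g-g'\|\|z\|.
\label{eq:duhamel}
\end{equation}
Since $D_T(0,\cdot)=T$ and $\bbE\|g\|\le1/4$, the continuous map $T\mapsto O+T-\bbE D_T(g,\cdot)$ preserves the ball of radius $2$. By Brouwer's theorem there is a $T$ with $\bbE D_T(g,z)=O(z)$ for all $z$.

Prepare a pointer in $\psi\in L^2(\R^m)$ and apply $e^{-iT(g)}$ to each copy, controlled on $g$. Fourier transform the pointer with kernel $e^{i\ip yg}$, measure $y$, and return $\widehat\mu=y/t$.

Fix a unit $z$ and a real $b$. Multiplying the transformed wavefunction by $e^{b\ip zy}$ corresponds to the contour shift $g\mapsto g+ibz$. Plancherel's theorem therefore gives
\[
\bbE e^{2b\ip zy}=e^{8tb^2}\,\bbE_g\bigl(\Tr\rho\,W_g^\dagger W_g\bigr)^t,
\qquad W_g=e^{iT(g)}e^{-iT(g)+bT(z)}.
\]
The Dyson series of $W_g$ has linear term $bD_T(g,z)$, and its $n$th term has norm at most $(2|b|)^n/n!$. With $h(g)=\Tr\rho D_T(g,z)\in[-2,2]$, it follows that
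\[
\Tr\rho\,W_g^\dagger W_g\le\min\bigl\{e^{4|b|}-4|b|+2bh(g),\ e^{4|b|}\bigr\}\le e^{2bh(g)+32b^2}.
\]
The last step uses the first entry for $|b|\le1/4$ and the second otherwise. By \eqref{eq:duhamel}, $h$ is $4$-Lipschitz, so (F2) gives $\bbE e^{2bt(h-\bbE h)}\le e^{2tb^2}$. Hence $\bbE e^{2b\ip zy}\le\exp(2bt\Tr\rho\,O(z)+42tb^2)$, which implies the claim for the vector $2btz$.
\end{proof}

\begin{corollary}[Noisy curvature--vector product]
\label{cor:product}
Let $t\le p$, $\|v\|\le1$, and $0<\nu\le1$. A nonadaptive protocol of width $t$ and cost $O(p^2/(t\nu))$ returns $Kv+\zeta$, where
\begin{equation}
\bbE e^{\ip z\zeta}\le e^{\nu\|z\|^2/(2p)}\qquad\text{for all }z\in\R^p.
\label{eq:noise}
\end{equation}
The same holds with $\ell$ in place of $Kv$.
\end{corollary}

\begin{proof}
Split the coordinates into $\lceil p/t\rceil$ groups of size at most $t$. Apply Lemma~\ref{lem:joint} to $z\mapsto O(z,v)/4$ on each group, using at most $2p$ copies in all, and multiply the outcomes by four. Average $\lceil352p/(t\nu)\rceil$ independent repetitions. For $\ell$, use the map $z\mapsto-i[B(z),C]/4$.
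\end{proof}

\subsection{Scalar probes without truncation bias}

A scalar probe applies $e^{-iB(\beta)}$ to one copy and measures $C$. Central differences of probes carry a truncation bias \cite[App.~A]{Source}. A band-limited shift rule, of the kind studied in \cite{Theis}, removes it. The rule uses unbounded step lengths.

\begin{proposition}[Exact probe formula]
\label{prop:probe}
For a unit vector $v$, one scalar probe gives an unbiased estimate of $v^\top Kv$ with values in $[-4,4]$. For $t=1$, the product $Kv+\zeta$ of Corollary~\ref{cor:product} can be obtained from scalar probes alone.
\end{proposition}

\begin{proof}
The function $\theta\mapsto\cL(\theta v)$ is a finite combination of exponentials $e^{i\omega\theta}$ with $|\omega|\le2$. The Fourier series of $\omega^2$ on $[-2,2]$ gives
\[
v^\top Kv=\frac43\,\cL(0)+\sum_{k\ne0}\frac{8(-1)^k}{\pi^2k^2}\,\cL\!\left(\frac{k\pi}2v\right).
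\]
The coefficients have absolute sum $4$. Sample a term in proportion to its absolute coefficient, probe there, and multiply the outcome by four times the sign of the coefficient. Polarization in the directions $e_a\pm v$ estimates $(Kv)_a$ with two probes and bounded error. Averaging $O(p/\nu)$ independent estimates of each coordinate gives \eqref{eq:noise} by Hoeffding's lemma.
\end{proof}

\subsection{Direction selection}

The adaptive protocol never estimates the whole matrix. In Algorithm~\ref{alg:main}, $\gamma\le1/4$ is a small absolute constant fixed in the proof below.

\begin{algorithm}[ht]
\caption{Adaptive selection of a release direction}
\label{alg:main}
\begin{algorithmic}[1]
\State Set $\theta=\eps/48$, $\nu=\gamma\theta$, and $T=\lceil\theta^{-1}\log(p/\gamma)\rceil$. Draw a uniform unit vector $v_0$.
\For{$j=0,\dots,T-1$}
\State Obtain $Kv_j+\zeta_j$ from Corollary~\ref{cor:product}, and set $g_j=v_j+(Kv_j+\zeta_j)/8$.
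\State Set $v_{j+1}=g_j/\|g_j\|$, or any unit vector if $g_j=0$.
\EndFor
\State Sample $\lceil4\theta T\rceil$ of $v_0,\dots,v_{T-1}$ independently and uniformly.
\State Estimate their curvatures to within $\eps/4$ by fresh probes, and return the best.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bounds for selection]
\label{thm:upper}
Let $p\ge2$, $1\le t\le p$, and $0<\eps\le1$. Under \eqref{eq:norm}, selection succeeds with probability at least $0.9$ at width $t$ using $O(p^2\log p/(t\eps^2))$ copies adaptively, or $O(p^3/(t\eps^2))$ copies nonadaptively. For $t=1$, both protocols can use scalar probes alone.
\end{theorem}

\begin{proof}
For the nonadaptive bound, estimate the $p$ columns $Ke_a$ independently with $\nu=\eps^2/400$. If $E$ is the error matrix and $z,v$ are unit vectors, then $z^\top Ev$ is sub-Gaussian with variance proxy $\nu/p$. Two $1/4$-nets give $\bbP\{\|E\|>\eps/2\}\le9^{2p}e^{-12.5p}<0.1$. Return a leading eigenvector of the symmetrized estimate.

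For the adaptive bound, let $M=I+K/8$. Its spectrum lies in $[1/2,3/2]$. Let $\mu$ be its largest eigenvalue and $v_*$ a corresponding unit eigenvector. Call $v_j$ \emph{good} if $v_j^\top Kv_j\ge\lambda_{\max}(K)-\eps/2$. Otherwise
\[
\|Mv_j\|^2/\mu^2\le v_j^\top Mv_j/\mu\le1-2\theta.
\]
Conditionally on the past, $\zeta_j$ has mean zero and covariance at most $\nu I/p$. The conditional mean of $\|g_j\|^2/\mu^2$ is therefore at most $1+\theta$ at a good iterate, and at most $1-\theta$ at any other.

Define $z_0=v_0$ and $z_{j+1}=\|z_j\|g_j/\mu$, so that $z_j=\|z_j\|v_j$. Let $m_j$ count the good iterates among $v_0,\dots,v_{j-1}$. Then $\|z_j\|^2e^{\theta j-2\theta m_j}$ is a supermartingale. The decreasing events $\cE_j=\{m_j\le1/\theta\}$ thus satisfy
\begin{equation}
\bbE\bigl[\|z_j\|^2\mathbf 1_{\cE_j}\bigr]\le e^{2-\theta j}.
\label{eq:super}
\end{equation}
On $\cE_T$ we have
\[
\ip{v_0}{v_*}=\ip{z_T}{v_*}-\sum_{j<T}\mathbf 1_{\cE_j}\frac{\|z_j\|\ip{\zeta_j}{v_*}}{8\mu}.
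\]
The summands are martingale differences. Using \eqref{eq:super} and $\sum_je^{-\theta j}\le2/\theta$,
\[
\bbE\bigl[\ip{v_0}{v_*}^2\mathbf 1_{\cE_T}\bigr]
\le2e^{2-\theta T}+\frac{4e^2\nu}{p\theta}\le\frac{45\gamma}p.
\]
A uniform unit vector satisfies $\bbP\{\ip{v_0}{v_*}^2\le s/p\}\le\sqrt s$. Hence $\bbP(\cE_T)\le\sqrt s+45\gamma/s$, which is at most $0.02$ for $s=10^{-4}$ and $\gamma=10^{-8}$.

Outside $\cE_T$, a fraction at least $1/(\theta T)$ of the iterates is good. The sample then contains a good iterate except with probability $e^{-4}<0.02$. It has $O(\log p)$ members, so $O(\eps^{-2}\log^2p)$ probes make all final estimates accurate except with probability $0.02$. On these events the output is within $\eps$ of optimal. The $T$ products cost $O(p^2\log p/(t\eps^2))$ copies, which dominates the last step because $t\le p$.
\end{proof}

A further $O(\eps^{-2}\log(2/\delta))$ probes give a confidence interval of width $\eps/2$ and level $1-\delta$ for the curvature of the output. This interval is valid whether or not the search succeeded, so it certifies the release. Combined with selection at accuracy $\eps/3$, it also solves detection.

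\subsection{First-order terms and step length}

Away from stationarity, \cite{Source} chooses the release step by a trust-region problem. The convex reformulation of \cite{TRS} solves it at the same copy cost.

\begin{corollary}[Trust-region release]
\label{cor:trust}
In the setting of Theorem~\ref{thm:upper}, let $K_0$ be a known symmetric penalty with $\|K_0\|\le1$. Put $A=K-K_0$ and $\mathfrak g(\beta)=\ell^\top\beta+\frac12\beta^\top A\beta$. An adaptive protocol of width $t$ and cost $O(p^2\log p/(t\eps^2))$ maximizes $\mathfrak g$ on the unit ball to within $\eps$, with probability at least $2/3$.
\end{corollary}

\begin{proof}
The preceding proof applies to $A/2$. It yields a unit $v$ and, after estimating $v^\top Av$, a number $\lambda$ with $\lambda_{\max}(A)\le\lambda\le v^\top Av+3\eps$. The function
\[
\widetilde{\mathfrak g}(\beta)=\mathfrak g(\beta)+\tfrac12\max(\lambda,0)(1-\|\beta\|^2)
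\]
is concave, dominates $\mathfrak g$ on the ball, and equals $\mathfrak g$ on the sphere. Corollary~\ref{cor:product} with $\nu=1$ supplies unbiased gradients of bounded second moment. Averaged projected stochastic gradient ascent has expected gap $O(n^{-1/2})$ after $n$ such gradients \cite{NJLS}. Thus $O(\eps^{-2})$ steps give an $\eps$-maximizer $\beta$ of $\widetilde{\mathfrak g}$ with probability $0.95$.

If $\lambda\le0$, return $\beta$. Otherwise $\widetilde{\mathfrak g}$ has second derivative at least $-3\eps$ along the chord through $\beta$ parallel to $v$. One endpoint of this chord has value at least $\widetilde{\mathfrak g}(\beta)-6\eps$. Estimate $\mathfrak g$ at both endpoints with $O(\eps^{-2})$ copies, return the better one, and rescale $\eps$.
\end{proof}

\section{A Hard Release Family and Its Surrogate States}
\label{sec:family}

We now construct a dictionary on which all $t$-copy measurements have a common simple description. On $\C^{q+1}$, with basis $|0\rangle,\dots,|q\rangle$, put
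\[
S_0=I,\qquad S_a=\kb a0+\kb0a\quad(1\le a\le q).
\]
We regard $u\in\R^q$ as a vector orthogonal to $|0\rangle$ and write $S(u)=\sum_{a\ge1}u_aS_a$.

\subsection{Random operators and positive surrogates}

\begin{lemma}[Surrogate states]
\label{lem:random}
There is an absolute $\kappa\in(0,1)$ with the following property. For integers $q\ge2$ and $1\le t\le R$, there are a power of two $d$, with $\log d=O(t\log q+\log R)$, and matrices $G^k_a\in\Herm(\C^d)$ for $1\le k\le2R$ and $1\le a\le q$, satisfying the two conditions below. Here $G^k_0=I$ and $G^k(u)=\sum_{a\ge1}u_aG_a^k$.
\begin{enumerate}
\item For every $k$ and every unit $u$,
\[
\|G^k(u)\|\le1,\qquad \tau\bigl(G^k(u)^2\bigr)\ge\kappa,\qquad \bigl|\tau\bigl(G^k(u)\bigr)\bigr|\le\kappa^2/2.
\]
\item Let $k_1,\dots,k_L$ be distinct, with $L\le2t$. For every state $\phi$ on $(\C^d)^{\otimes L}$ there is a state $\widetilde\phi$ on $(\C^{q+1})^{\otimes L}$ such that, for all nonzero $\alpha\in\{0,\dots,q\}^L$,
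\[
\Tr\bigl(\widetilde\phi\,S_{\alpha_1}\otimes\dots\otimes S_{\alpha_L}\bigr)
=\frac R{R+1}\Tr\bigl(\phi\,G^{k_1}_{\alpha_1}\otimes\dots\otimes G^{k_L}_{\alpha_L}\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A moment comparison.} Let $\mathsf G$ be a $d\times d$ matrix from the Gaussian unitary ensemble, with $\bbE\tau(\mathsf G^2)=1$. The usual net bound on its norm gives $\bbE\|\mathsf G\|^{2d}\le b_0^{2d}$ for an absolute $b_0\ge1$. Let the $G_a^k$ be independent copies of $G=\mathsf G/(4b_0)$. We claim that fixed Hermitian $D\times D$ matrices with $\sum_{a\ge1}X_a^2\preceq I$ satisfy
\begin{equation}
\bbP\Bigl\{\Bigl\|\sum_{a\ge1}G^k_a\otimes X_a\Bigr\|>\frac12\Bigr\}\le Dd\,4^{-d}.
\label{eq:khintchine}
\end{equation}

Wick's formula writes $\bbE\Tr(\sum_aG^k_a\otimes X_a)^{2d}$ as a sum over pairings of $2d$ positions. The weights are nonnegative and add up to $\bbE\Tr G^{2d}$. Each multiplies the trace of $\sum X_{a_1}\cdots X_{a_{2d}}$, where paired indices are equal. Give each pair an auxiliary index register. The last sum is then a product of $2d$ operators, each being the column $\sum_a|a\rangle\otimes X_a$ or its adjoint on one register. All these factors are contractions, so the trace has modulus at most $D$. The moment is thus at most $Dd\,4^{-2d}$, and Markov's inequality proves \eqref{eq:khintchine}.

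Put $Q=(q+1)^{2t}$, and let $d$ be the least power of two exceeding $c_0(QR)^2$, for a large absolute $c_0$.

\emph{The first condition.} Apply \eqref{eq:khintchine} with $D=1$ on a $1/2$-net of the sphere. This proves the norm bound except with probability $2R\,5^qd\,4^{-d}$. Set $\kappa=1/(32b_0^2)$. For $a,b\ge1$, the variables $\tau(G_a^k)$ and $\tau(G_a^kG_b^k)-2\kappa\delta_{ab}$ have mean zero and variance $O(d^{-2})$. The sum of all their squares has mean $O(Rq^2/d^2)$. For large $c_0$, the first condition therefore holds with probability at least $3/4$.

\emph{Transfer of positivity.} It suffices to treat $L=2t$, by adding and then tracing out tensor factors. For a real array $c=(c_\alpha)$, let
\[
c(S)=\sum_\alpha c_\alpha\, S_{\alpha_1}\otimes\dots\otimes S_{\alpha_L},
\]
and define $c(G)$ likewise. Fix $c$ with $c(S)\succeq0$, and replace the $S$ factors by $G$ factors one position at a time.

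Before a replacement, the operator has the form $I\otimes X_0+\sum_{a\ge1}S_a\otimes X_a$. The Hermitian matrices $X_a$ have dimension at most $d^{2t-1}$. They are independent of the family about to be inserted, because the indices $k_j$ are distinct. If the operator is positive semidefinite, its Schur complement shows that
\[
X_0\succeq0,\qquad X_a=X_0^{1/2}X_a'X_0^{1/2},\qquad\sum_{a\ge1}(X'_a)^2\preceq I,
\]
with $X_a'$ Hermitian and supported on the range of $X_0$. By \eqref{eq:khintchine}, the replacement preserves positivity except with probability $d^{2t}4^{-d}$. Hence $c(G)\succeq0$ except with probability $2t\,d^{2t}4^{-d}$.

The $Q$ tensor products of the $S_a$ are orthogonal. Each has operator norm one and Hilbert--Schmidt norm at least one, and $\Tr c(S)=Qc_{\mathbf 0}$. So the set $\{c:c(S)\succeq0,\ c_{\mathbf 0}=1\}$ has all coordinates bounded by $Q$. By (F4) it contains a $1/R$-net in the $\ell_1$ norm of size at most $(3Q^2R)^Q$. The probability that positivity fails at some net point for some index tuple is at most
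\[
(2R)^{2t}\,(3Q^2R)^Q\,2t\,d^{2t}4^{-d}<\tfrac14
\]
for large $c_0$. Fix a realization outside all the failure events. Since $\|G^k_a\|\le1$, approximation by the net gives, for every $c$,
\[
c(S)\succeq0\quad\Longrightarrow\quad c(G)+c_{\mathbf 0}I/R\succeq0.
\]
The functional $c(S)\mapsto(R\Tr\phi\,c(G)+c_{\mathbf 0})/(R+1)$ is therefore positive and unital on a space of Hermitian matrices containing $I$. By Hahn--Banach it extends to a state $\widetilde\phi$.
\end{proof}

\subsection{The release instance}
\label{subsec:instance}

Let $p\ge16$, $1\le t\le p$, and $q=\lfloor p/2\rfloor$. Set $\eta=2\eps/\kappa^2$ and assume $\eta\le10^{-6}$. Let $R$ be the least power of two exceeding $100p^4/\eps^2$, and apply Lemma~\ref{lem:random}.

One copy consists of a qubit with Pauli operators $X,Z$, a \emph{label} in $\C^R$, and two registers $\C^d$. This is a total of $O(t\log p+\log(1/\eps))$ qubits. For $v=(v',v'')\in\R^q\times\R^q$, define
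\[
C=Z\otimes I,\qquad
B(v)=\frac1{\sqrt2}\,X\otimes\sum_{k=1}^R\kb kk\otimes\bigl(G^{2k-1}(v')\otimes I+I\otimes G^{2k}(v'')\bigr).
\]
If $p$ is odd, add a zero generator. Let $\cM$ be the product of two unit spheres of $\R^q$, and let $\pi$ be its uniform law. With $\rho_0$ the maximally mixed state, put, for $x=(u,w)\in\cM$,
\[
\rho_x=(I+\eta O_x)\rho_0,\qquad
O_x=Z\otimes\sum_{k=1}^R\kb kk\otimes G^{2k-1}(u)\otimes G^{2k}(w).
\]

\begin{proposition}[A hidden symmetric saddle]
\label{prop:instance}
These instances satisfy \eqref{eq:norm}. The loss and all the states are invariant under $Z\otimes I$, and the generators are odd. At $\rho_0$ one has $K=0$, while at $\rho_x$ one has $\lambda_{\max}(K)\ge2\eps$. Moreover, whenever $n\eta^2\le q/2$,
\begin{equation}
\tau\Bigl[\bigl(\bbE_\pi(I+\eta O_x)^{\otimes n}-I\bigr)^2\Bigr]\le\frac{n^2\eta^4}{q^2}.
\label{eq:chi}
\end{equation}
\end{proposition}

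\begin{proof}
The normalization and parities are immediate, and commutators have mean zero in $\rho_0$. Since $B(v)$ anticommutes with $C$, we have $O(v,v)=4CB(v)^2$. Take $v=(u,w)/\sqrt2$, and write $U_k=G^{2k-1}(u)$ and $W_k=G^{2k}(w)$. Then
\[
v^\top Kv=\frac\eta R\sum_k\bigl(\tau(U_k^3)\tau(W_k)+2\tau(U_k^2)\tau(W_k^2)+\tau(U_k)\tau(W_k^3)\bigr)\ge\eta\kappa^2=2\eps.
\]

The left side of \eqref{eq:chi} equals $\bbE(1+\eta^2\tau(O_xO_{x'}))^n-1$ for independent $x,x'\sim\pi$. The overlap $\tau(O_xO_{x'})$ is an average of products $(u^\top\Gamma u')(w^\top\Gamma'w')$, where $\Gamma,\Gamma'$ are Gram matrices of norm at most one. For $\lambda=n\eta^2$, integrating over $u$ and then $w$ with (F1) gives
\[
\bbE e^{\lambda(u^\top\Gamma u')(w^\top\Gamma'w')}
\le\bbE e^{\lambda^2(w^\top\Gamma'w')^2/(2q)}
\le(1-\lambda^2/q^2)^{-1/2}\le1+\lambda^2/q^2.
\]
Convexity of the exponential completes the proof.
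\end{proof}

\subsection{The reduced experiment}

Lemma~\ref{lem:random} applies when the copies in a block carry distinct labels. Let $\Pi$ project onto this event. For $s\le t$ and $x_1,\dots,x_s\in\cM\cup\{0\}$, define the state
\[
\widetilde\rho(x_1,\dots,x_s)=\rho_0^{\otimes s}+\frac R{R+1}\,\Pi\bigl(\rho_{x_1}\otimes\dots\otimes\rho_{x_s}-\rho_0^{\otimes s}\bigr).
\]
The \emph{reduced experiment} supplies $\widetilde\rho(x,\dots,x)$ whenever a protocol requests $\rho_x^{\otimes s}$.

Labels are uniform, so these two states are within trace distance $(\binom s2+1)/R\le st/R$. Coupling the experiments block by block shows that, for cost $N\le p^3/\eps^2$,
\begin{equation}
\operatorname{TV}(\text{true transcript},\ \text{reduced transcript})\le Nt/R\le0.01.
\label{eq:coupling}
\end{equation}
Under $\rho_0$ they coincide. Define
\[
A_0=I,\qquad A_x=I+\eta M_x,\qquad M_x=S(u)\otimes S(w).
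\]

\begin{lemma}[Likelihood of a block]
\label{lem:likelihood}
Fix a POVM on $s\le t$ copies, with outcome law $P_0$ under $\rho_0^{\otimes s}$. There are states $\widetilde\phi_y$, independent of $x_1,\dots,x_s$, such that its outcome law under $\widetilde\rho(x_1,\dots,x_s)$ has $P_0$-density
\[
y\longmapsto\Tr\bigl(\widetilde\phi_y\,A_{x_1}\otimes\dots\otimes A_{x_s}\bigr).
\]
\end{lemma}

\begin{proof}
Write the POVM as $D\phi_yP_0(dy)$, where $D$ is the block dimension and $\phi_y$ is a state. All inputs are block diagonal in the labels and the qubit signs $z_i=\pm1$. We may therefore take $\phi_y$ to be a mixture over these sectors, and construct a surrogate in each one.

In a sector with repeated labels the likelihood ratio is one, and the maximally mixed surrogate works. In any other sector, Lemma~\ref{lem:random} expresses the likelihood ratio as the mean of $\bigotimes_i(I+z_i\eta M_{x_i})$ in a state. Conjugation by $2\kb00-I$ changes the sign of $S(u)$, so the $z_i$ can be absorbed into that state. Mix the resulting states with the sector weights. Choosing the surrogate of least Hilbert--Schmidt norm makes it measurable in $y$.
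\end{proof}

\section{Information Growth under Entangled Measurements}
\label{sec:information}

A measurement can be informative about $u$ only if it is aligned with $w$, and conversely. A joint measurement might try to find this alignment from the other copies in its own block. We show that $p$ copies are too few for that.

\subsection{Fisher information of one block}

For a POVM on $s$ copies in the reduced experiment, let
\[
L_y(x)=\Tr\bigl(\widetilde\phi_yA_x^{\otimes s}\bigr),\qquad
\cI(x)=\bbE_{y\sim P_0}\frac{\|\nabla L_y(x)\|^2}{L_y(x)}.
\]
The gradient is taken on $\cM$, whose Ricci curvature is $q-2$. Thus $\cI(x)$ is the trace of the Fisher information at $x$.

\begin{theorem}[Exponential moment of the Fisher information]
\label{thm:block}
For every POVM on $1\le s\le t$ copies of the reduced experiment,
\[
\bbE_{x\sim\pi}\exp\!\left(\frac{q\,\cI(x)}{128\,\eta^2s^2}\right)\le2.
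\]
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to an overlap.} Each copy corresponds to a surrogate site $\C^{q+1}\otimes\C^{q+1}$. For $i\le s$, trace out all sites but the $i$th against $A_x$:
\[
\omega_i=\Tr_{-i}\bigl[\widetilde\phi_y\,(I_i\otimes A_x^{\otimes(s-1)})\bigr]\succeq0.
\]
Then $L_y(x)=\Tr\omega_iA_x\ge\frac12\Tr\omega_i$. The derivative of $L_y$ in a unit direction $a$ of the $u$ variable is $\eta\sum_i\Tr\omega_i(S(a)\otimes S(w))$.

Write $S(a)\otimes S(w)=V+V^\dagger$ with $V=S(a)\otimes\kb0w$. Since $V^\dagger V\preceq I\otimes\kb ww$, Cauchy--Schwarz gives
\[
\bigl|\Tr\omega_i(S(a)\otimes S(w))\bigr|^2\le4\Tr\omega_i\cdot\Tr\omega_i(I\otimes\kb ww).
\]
The same argument applies to the $w$ variable. Put $n(x)=\kb uu\otimes I+I\otimes\kb ww$. We obtain $\|\nabla L_y\|^2/L_y\le8\eta^2s\sum_i\Tr\omega_in(x)$. The right side is linear in the surrogate. With $\bar\phi=\bbE_{P_0}\widetilde\phi_y$,
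\begin{equation}
\cI(x)\le8\eta^2s\sum_{i=1}^sF_i(x),\qquad
F_i(x)=\Tr\bigl[\bar\phi\,(n(x)_i\otimes A_x^{\otimes(s-1)})\bigr].
\label{eq:overlap}
\end{equation}
By convexity it suffices to show that $\bbE_\pi e^{qF_i/16}\le2$ for each $i$.

\emph{Step 2: Gaussian representation.} The matrix $A_x$ is real and positive definite. Given $x$, draw independent vectors $\xi_j\sim\mathcal N(0,A_x)$ for $j\ne i$. Define
\[
W(\xi)=\Tr_{-i}\Bigl[\bar\phi\Bigl(I_i\otimes\bigotimes_{j\ne i}\xi_j\xi_j^\top\Bigr)\Bigr]\succeq0,
\]
and write $W=f\sigma$ with $f=\Tr W$ and $\sigma$ a state. Neither $f$ nor $\sigma$ depends on $x$ except through $\xi$.

Lemma~\ref{lem:likelihood}, applied with $x_i=0$ and all other arguments equal to $x$, shows that $\bbE[f\mid x]=1$. Also $F_i(x)=\bbE[f\Tr\sigma n(x)\mid x]$. Apply Jensen's inequality with the probability density $f$, and then condition on $\xi$ instead of $x$:
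\begin{equation}
\bbE_\pi e^{qF_i/16}\le\bbE\Bigl[f(\xi)\;\bbE\bigl[e^{q\Tr(\sigma(\xi)n(x))/16}\bigm|\xi\bigr]\Bigr].
\label{eq:tilt}
\end{equation}
The inner expectation is over the posterior of a classical Gaussian experiment. The weight $f$ is a sum of squares of real polynomials of degree $s-1\le2q$. Hence (F3) and the triangle inequality give
\begin{equation}
\bbE[f^2\mid x]^{1/2}\le3^{s-1}\bbE[f\mid x]\le9^q.
\label{eq:hyper}
\end{equation}

\emph{Step 3: a typical event.} For $a,b\in\R^{q+1}$, let $\Xi(a,b)=(\ip{\xi_j}{a\otimes b})_{j\ne i}\in\R^{s-1}$. Define
\[
\cG=\bigl\{\|\Xi(a,b)\|\le20\sqrt q\ \text{ for all unit }a,b\bigr\}.
\]
For fixed unit $a,b,e$, the variable $\ip e{\Xi(a,b)}$ is centered Gaussian with variance at most $2$. The supremum of this trilinear form is at most twice its maximum on three $1/6$-nets. The three dimensions sum to at most $5q$. Thus
\begin{equation}
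\bbP(\cG^c\mid x)\le2\cdot13^{5q}e^{-25q}\le e^{-10q}.
\label{eq:typical}
\end{equation}
Since $\Tr\sigma n(x)\le2$, equations \eqref{eq:hyper} and \eqref{eq:typical} show that $\cG^c$ contributes at most $e^{q/8}\,9^qe^{-5q}<1/2$ to \eqref{eq:tilt}.

\emph{Step 4: concentration of the posterior.} We have $M_x^3=M_x$, and the spectrum of $M_x$ does not depend on $x$. So $\det A_x$ is constant, and
\[
A_x^{-1}=I-\frac\eta{1-\eta^2}\bigl(M_x-\eta M_x^2\bigr).
\]
The posterior has density proportional to $e^{h(x)}$ with respect to $\pi$, where
\[
h(x)=\frac\eta{2(1-\eta^2)}\sum_{j\ne i}\xi_j^\top(M_x-\eta M_x^2)\xi_j.
\]
Writing $e_0$ for $|0\rangle$, the two sums are
\begin{align*}
\sum_j\xi_j^\top M_x\xi_j&=2\ip{\Xi(u,w)}{\Xi(e_0,e_0)}+2\ip{\Xi(u,e_0)}{\Xi(e_0,w)},\\
\sum_j\xi_j^\top M_x^2\xi_j&=\|\Xi(u,w)\|^2+\|\Xi(u,e_0)\|^2+\|\Xi(e_0,w)\|^2+\|\Xi(e_0,e_0)\|^2.
\end{align*}
Along a unit-speed geodesic of $\cM$, the first two derivatives of $u$ and $w$ have norm at most one. On $\cG$, each of the four vectors above and its first two derivatives have norms at most $1$, $2$, and $4$ times $20\sqrt q$. Each inner product thus has second derivative at most $6400q$ in modulus. It follows that $|h''|\le25600\,\eta q\le q/4$.

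The posterior therefore satisfies (F2) with $\varrho=q-2-q/4\ge q/2$. It is invariant under $(u,w)\mapsto(-u,-w)$, so linear functions of $x\in\R^{2q}$ have mean zero. For every unit $a\in\R^{2q}$, (F2) and (F1) give
\[
\bbE\bigl[e^{q\ip ax^2/8}\bigm|\xi\bigr]\le\sqrt2\qquad\text{on }\cG.
\]
Finally, $\Tr\sigma n(x)=x^\top\Sigma x$ for a real matrix $\Sigma(\xi)\succeq0$ of trace at most $2$. Diagonalizing $\Sigma$ and using convexity bounds the inner expectation in \eqref{eq:tilt} by $\sqrt2$ on $\cG$. As $\bbE f=1$, we conclude that $\bbE_\pi e^{qF_i/16}\le\sqrt2+1/2<2$.
\end{proof}

\subsection{Accumulation across adaptive blocks}

An exponential moment under the prior controls the mean under any posterior. This is what makes Theorem~\ref{thm:block} compatible with adaptivity.

\begin{theorem}[Geometric growth of information]
\label{thm:growth}
Draw $x\sim\pi$ and run a protocol of width $t$ and cost $N$ in the reduced experiment. Let $\mathsf I$ be the mutual information between $x$ and the transcript, and put $a=100\eta^2t/q^2$. Then $1+\mathsf I\le e^{aN}$. For an $r$-round protocol, $1+\mathsf I\le(1+aN/r)^r$.
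\end{theorem}

\begin{proof}
Let $Y_n$ consist of the seed and the outcomes of all blocks completed within the first $n$ copies. Let $D_n$ be the relative entropy of the posterior given $Y_n$ with respect to $\pi$. Put $\mathsf I_n=\bbE D_n$.

Suppose block $j$ starts after $n_{j-1}$ copies and ends after $n_j=n_{j-1}+s_j$. Let $\cI_j$ be its Fisher trace, a function of $x$ determined by the earlier transcript. The entropy inequality $\bbE_\mu g\le D(\mu\|\pi)+\log\bbE_\pi e^g$ and Theorem~\ref{thm:block} give
\begin{equation}
\bbE[\cI_j(x)\mid\text{earlier transcript}]\le\frac{128\eta^2t}{q}\,s_j\,(1+D_{n_{j-1}}).
\label{eq:dv}
\end{equation}

Let $\Lambda_n(x)$ be the likelihood ratio of $Y_n$ relative to its law under $\rho_0$, and write $\bbE_0$ for expectation under that law. Then $\mathsf I_n=\bbE_0\Ent_\pi\Lambda_n$. The score $\nabla\log\Lambda_n$ is the sum of the block scores, which are martingale differences given $x$. The event $\{n_j\le n\}$ is known before block $j$ is measured. Hence (F2) gives
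\begin{equation}
\mathsf I_n\le\frac1{2(q-2)}\,\bbE\sum_{j:\,n_j\le n}\cI_j(x).
\label{eq:lsi}
\end{equation}
For $n_{j-1}\le k<n_j$ we have $D_k=D_{n_{j-1}}$. Substituting \eqref{eq:dv} and using $q\ge8$, we obtain
\[
\mathsf I_n\le a\sum_{k<n}(1+\mathsf I_k),\qquad\mathsf I_0=0.
\]
By induction, $1+\mathsf I_n\le(1+a)^n$.

For an $r$-round protocol, let $\mathsf I^{(l)}$ be the information after round $l$. Apply \eqref{eq:dv} conditionally on the earlier rounds alone, which already determine the POVMs. Then \eqref{eq:lsi} gives $\mathsf I^{(k)}\le a\sum_{l\le k}N_l(1+\mathsf I^{(l-1)})$. Therefore $1+\mathsf I\le\prod_l(1+aN_l)\le(1+aN/r)^r$.
\end{proof}

\section{The Copy-Complexity Boundary for Releasing Symmetry}
\label{sec:boundary}

Any useful output carries $\Omega(p)$ nats about the hidden direction, while detection requires the transcript to differ from its law under $\rho_0$. We treat the two requirements separately, for the family of Section~\ref{subsec:instance}. All the claimed lower bounds are below $p^3/\eps^2$, so we may assume \eqref{eq:coupling}.

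\subsection{Finding a useful release}

\begin{theorem}[Lower bounds for selection and descent]
\label{thm:search}
For every $\theta>0$ there is $c_\theta\in(0,1]$ with the following property. Suppose a protocol of width $t\le p$ and cost $N$ outputs a classical description of a Hermitian operator $E$ with $\|E\|\le4$. Suppose that for every $x\in\cM$, when run on $\rho_x$, it achieves
\[
\Tr E(\rho_x-\rho_0)\ge\theta\eps
\]
with probability at least $2/3$. Then, with $c>0$ absolute,
\[
N\ge\frac{c\,p^2}{t\eps^2}\log(c_\theta p).
\]
If the protocol has $r$ rounds, then
\[
N\ge\frac{c\,p^2}{t\eps^2}\;r\bigl((c_\theta p)^{1/r}-1\bigr).
\]
\end{theorem}

\begin{proof}
For fixed $E$, the quantity $\Tr E(\rho_x-\rho_0)/\eta=\tau(EO_x)$ is a bilinear form in $(u,w)$ of norm at most $4$. Success requires it to reach $\theta\kappa^2/2$. If $x\sim\pi$ is independent of $E$, then (F1) bounds the probability of success by $\exp(-q\theta^2\kappa^4/128)$.

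In the reduced experiment the probability of success is at least $1/2$. Data processing for relative entropy gives
\[
\mathsf I\ge q\theta^2\kappa^4/256-\log2.
\]
So $1+\mathsf I\ge c_\theta p$. Both claims follow from Theorem~\ref{thm:growth}, since $a=\Theta(t\eps^2/p^2)$.
\end{proof}

Selection is the case $E=O(v,v)$ and $\theta=1$, by Proposition~\ref{prop:instance}. A protocol that returns any unitary $U$ lowering the loss by $\theta\eps$ is the case $E=C-U^\dagger CU$.

Such a decrease is available within the dictionary. The loss is constant at $\rho_0$, so at $\rho_x$ its third derivative along a unit direction is at most $8\eta$. A step of length $\kappa^2/4$ along $(u,w)/\sqrt2$ therefore gains at least $\kappa^4\eps/48$.

\subsection{Deciding whether to release}

\begin{theorem}[Lower bounds for detection]
\label{thm:detect}
Distinguishing $\rho_0$ from the family $\{\rho_x\}$ with success probability $2/3$ requires $\Omega(p/\eps^2)$ copies with unrestricted measurements. With adaptive measurements of width $t\le p$, it requires $\Omega(p^2/(t\eps^2))$ copies.
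\end{theorem}

\begin{proof}
If $N\eta^2\le q/2$, then \eqref{eq:chi} and Cauchy--Schwarz put $\bbE_\pi\rho_x^{\otimes N}$ within trace distance $1/4$ of $\rho_0^{\otimes N}$. A successful test needs distance at least $1/3$. This proves the first claim.

For the second, consider one POVM on $s\le t$ copies in the reduced experiment, and put $\bar L_y=\bbE_\pi L_y$. Squared Hellinger distance is at most relative entropy, so (F2) and Theorem~\ref{thm:block} give
\[
\bbE_{P_0}\bbE_\pi\Bigl(\sqrt{L_y}-\sqrt{\bar L_y}\Bigr)^2\le\bbE_{P_0}\Ent_\pi L_y\le as.
\]
Next, $\bar L_y-1=\Tr\phi_y\Delta$, where $\phi_y$ is the normalized effect and
\[
\Delta=\tfrac R{R+1}\,\Pi\bigl(\bbE_\pi(I+\eta O_x)^{\otimes s}-I\bigr).
\]
Therefore $\bbE_{P_0}(\bar L_y-1)^2\le\tau(\Delta^2)\le s^2\eta^4/q^2$ by \eqref{eq:chi}. Combining the two estimates,
\begin{equation}
\bbE_\pi\bbE_{P_0}\Bigl(\sqrt{L_y(x)}-1\Bigr)^2\le3as.
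\label{eq:hellinger}
\end{equation}

Now run the protocol on $\rho_0$ and draw $x\sim\pi$ independently. Let $(1+\delta_j)^2$ be the likelihood ratio of block $j$ at $x$, with $\delta_j>-1$, and let $\Lambda=\prod_j(1+\delta_j)^2$. The chosen POVMs are independent of $x$, so \eqref{eq:hellinger} gives $V:=\bbE\sum_j\delta_j^2\le3aN$.

Given $x$ and the past, $\delta_j+\delta_j^2/2$ has mean zero. Splitting $\sum_j\delta_j$ into its martingale and predictable parts gives $\bbE|\sum_j\delta_j|\le\sqrt V+V/2$. Moreover,
\[
(1-\Lambda)_+\le2\Bigl|\sum_j\delta_j\Bigr|+4\sum_j\delta_j^2.
\]
This is trivial if $\sum_j\delta_j^2\ge1/4$. Otherwise it follows from $1-\Lambda\le-\log\Lambda$ and $\log(1+\delta)\ge\delta-\delta^2$ for $|\delta|\le1/2$.

The total variation distance between the transcripts under $x$ and under $\rho_0$, averaged over $x$, is thus at most $2\sqrt V+5V$. By \eqref{eq:coupling}, success requires this to be at least $1/3-0.01$. Hence $aN=\Omega(1)$.
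\end{proof}

\subsection{Matching rates}

\begin{theorem}[Minimax copy cost of local release]
\label{thm:main}
There are absolute constants $p_0$ and $\eps_0>0$ such that, for $p\ge p_0$, $0<\eps\le\eps_0$, and $1\le t\le p$,
\[
N_{\rm ad}(p,t,\eps)\asymp\frac{p^2\log p}{t\eps^2},\qquad
N_{\rm na}(p,t,\eps)\asymp\frac{p^3}{t\eps^2},\qquad
\frac{p^2}{t\eps^2}\lesssim N_{\rm det}(p,t,\eps)\lesssim\frac{p^2\log p}{t\eps^2}.
\]
For every $t\ge p$, both $N_{\rm ad}$ and $N_{\rm det}$ lie between constant multiples of $p/\eps^2$ and $p\log p/\eps^2$.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} and the validation step following it. By Proposition~\ref{prop:instance}, the lower bounds follow from Theorem~\ref{thm:search} with $\theta=1$, taking $r=1$ in the nonadaptive case, and from Theorem~\ref{thm:detect}.

For $t\ge p$, use the protocol of width $p$ and the unrestricted lower bound. That bound also covers selection, because a selected direction and $O(\eps^{-2})$ further probes distinguish $\rho_x$ from $\rho_0$.
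\end{proof}

\begin{remark}[A jump at width proportional to $p$]
\label{rem:wide}
A restriction on the width is necessary. Given $m$ effects, a joint measurement on $n$ copies can select one whose mean is, in expectation, within $\sqrt{\log m/(2n)}$ of the largest \cite[Thm.~A.2]{COPW}. Apply this to $(O(v,v)+4I)/8$ on an $\eps/16$-net. Selection is then solved by one measurement on $O(p\eps^{-2}\log(1/\eps))$ copies. At fixed $\eps\le\eps_0$, the nonadaptive cost therefore drops from $\Theta(p^2)$ at width $p$ to $\Theta(p)$ at a width larger by only a constant factor.
\end{remark}

\section{Discussion and Conclusion}

The paired-copy gate of \cite{Source} detects a global breaking signal at a copy cost independent of the dictionary. Local release has no such shortcut. Under \eqref{eq:norm}, even detection has worst-case cost at least quadratic in $p$ at any fixed width. Selection has the sharp rates of Theorem~\ref{thm:main}, and the adaptive rate also pays for the gradient and the step length.

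The logarithm has an operational meaning. On the hard family, the information about the direction can grow by only a constant factor per $p^2/(t\eps^2)$ copies, and it must grow from order one to order $p$. A protocol that cannot re-aim its measurements loses this compounding. The $r$-round bound shows that $\Omega(\log p)$ rounds are needed to come within a constant factor of the adaptive optimum.

These are worst-case statements about copies, for a loss linear in the state. The hard dictionary is nonlocal, so the lower bounds do not conflict with the efficiency of shadows for low-weight commutators. We have not bounded the gate cost of the joint measurement. Two logarithmic gaps remain: one for detection, and one for selection at widths above $p$.

\begin{thebibliography}{99}
\small
\bibitem{Source} Z.~Chen, Statistical symmetry release for equivariant quantum learning, arXiv:2609.11470 (2026).
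\bibitem{CCHL} S.~Chen, J.~Cotler, H.-Y.~Huang, and J.~Li, Exponential separations between learning with and without quantum memory, FOCS (2021).
\bibitem{CGY} S.~Chen, W.~Gong, and Q.~Ye, Optimal tradeoffs for estimating Pauli observables, arXiv:2404.19105 (2024).
\bibitem{Abbas} A.~Abbas et al., On quantum backpropagation, information reuse, and cheating measurement collapse, NeurIPS (2023).
\bibitem{CLL} S.~Chen, J.~Li, and A.~Liu, An optimal tradeoff between entanglement and copy complexity for state tomography, STOC (2024).
\bibitem{WadhwaChen} C.~Wadhwa and S.~Chen, Optimal quantum state testing even with limited entanglement, arXiv:2604.07460 (2026).
\bibitem{CGZ} Senrui Chen, W.~Gong, and S.~Zhou, Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach, arXiv:2602.04952 (2026).
\bibitem{COPW} S.~Chen, R.~O'Donnell, A.~Pelecanos, and J.~Wright, Online shadow tomography matching the classical bounds, arXiv:2607.29686 (2026).
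\bibitem{LattimoreHao} T.~Lattimore and B.~Hao, Bandit phase retrieval, NeurIPS (2021).
\bibitem{HuangBandit} B.~Huang et al., Optimal gradient-based algorithms for non-concave bandit optimization, NeurIPS (2021).
\bibitem{SAR} M.~Simchowitz, A.~El Alaoui, and B.~Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, STOC (2018).
\bibitem{Aras} E.~Aras, K.-Y.~Lee, A.~Pananjady, and T.~Courtade, A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors, ISIT (2019).
\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen, Random matrices and $K$-theory for exact $C^*$-algebras, Doc. Math. 4 (1999).
\bibitem{Buchholz} A.~Buchholz, Operator Khintchine inequality in non-commutative probability, Math. Ann. 319 (2001).
\bibitem{HardtPrice} M.~Hardt and E.~Price, The noisy power method: A meta algorithm with applications, NeurIPS (2014).
\bibitem{AllenZhuLi} Z.~Allen-Zhu and Y.~Li, First efficient convergence for streaming $k$-PCA: A global, gap-free, and near-optimal rate, FOCS (2017).
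\bibitem{ArthursKelly} E.~Arthurs and J.~L.~Kelly, On the simultaneous measurement of a pair of conjugate observables, Bell Syst. Tech. J. 44 (1965).
\bibitem{Sinha} P.~Sinha, Dimension independent and computationally efficient shadow tomography, STOC (2025).
\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer (2014).
\bibitem{Janson} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press (1997).
\bibitem{Theis} D.~O.~Theis, ``Proper'' shift rules for derivatives of perturbed-parametric quantum evolutions, Quantum 7 (2023).
\bibitem{TRS} N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan, A second-order cone based approach for solving the trust-region subproblem and its variants, SIAM J. Optim. 27 (2017).
\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, Robust stochastic approximation approach to stochastic programming, SIAM J. Optim. 19 (2009).
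\end{thebibliography}

\end{document}
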